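# Counting the Opponents: The Memory Required for Payoff-Based Learning of Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning rule is *radically uncoupled* if it responds only to the player's own actions and payoffs. Foster and Young found rules of this kind that keep two players near Nash equilibrium with high probability at all large times. We show that no rule with finite memory does so in all games, even if only most of the players are required to be near a best reply. In $n$-person games with two actions each, the memory needed is $\Theta(\log n)$ bits per player. The upper bound is attained, in every game, by a variant of regret testing. When actions are observed, a number of bits independent of $n$ is enough to keep most players near a best reply.

## 1 Payoff-based rules with bounded memory

Foster and Young (2004, 2006) showed that a person can learn to play Nash equilibrium while unaware that he has an opponent. Their rule, regret testing, asks him to keep a few running totals and to change his mixed strategy at random when the totals are disappointing. Whoever sets the parameters of the rule cannot be so unaware, because the required length of the test depends on the size of the game. The same is true of the extension to generic $n$-person games by Germano and Lugosi (2007). The annealed versions in both papers lengthen the tests forever, and so use unbounded memory.

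In this paper we ask whether a fixed, finite rule could serve in every game. Suppose that we only want *most* players to be near a best reply. Then a small, constant rate of testing errors looks harmless, however many players there are. We prove that it is not harmless, for regret testing or for any other finite rule. Up to a constant factor, a player needs as many bits as it takes to count his opponents, and that many are enough.

Earlier negative results restrict something else. Hart and Mas-Colell (2003) treat deterministic dynamics without memory. Hart and Mas-Colell (2006) treat almost sure convergence under bounded recall, and they show that finite memory restores convergence to approximate equilibrium when actions are observed. Hart and Mansour (2010) and Babichenko and Rubinstein (2017) prove that uncoupled learning can take exponentially long. None of these results conflicts with Foster and Young's criterion, which allows randomization, occasional lapses and unlimited time.

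The closest work on memory is by Babichenko. He determines how many states uncoupled automata need to reach a pure equilibrium when actions are observed (2010). He also shows that payoff-based rules with finite memory cannot lead to pure equilibrium with limiting frequency one in almost all games that have one, but can lead to approximate equilibrium (2012). In almost all games, an exactly observed payoff identifies the action profile that produced it. We consider all games and count bits. As far as we know, it has not been shown before that the memory required for approximate equilibrium must grow with the number of players.

Our proof converts a lower bound on time into a lower bound on memory. It combines the query lower bound of Rubinstein (2016) with the observation, which goes back to Hellman and Cover (1970), that a finite memory exposed to noise eventually forgets. The new step is to build a single, unchanging game in which the players erase one another's memories faster than equilibrium can be found.

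## 2 Finite rules and graduated regret testing

A finite $n$-person game with payoffs in $[0,1]$ is played in periods $t=0,1,\dots$. It has *chance moves* if payoffs also depend on a random variable drawn afresh each period. It is *win–lose* if every realized payoff is 0 or 1. For a mixed profile $x$, define player $i$'s *regret* and the *mean regret* by

$$R_i(x)=\max_a u_i(a,x_{-i})-u_i(x),\qquad \rho(x)=\frac1n\sum_i R_i(x).$$

We write $\rho_G$ when the game needs naming. The profile is an *$\epsilon$-equilibrium* if $R_i(x)\le\epsilon$ for all $i$. The condition $\rho(x)\le\epsilon$ is weaker. When it fails, at least a fraction $\epsilon/2$ of the players can each gain more than $\epsilon/2$.

A *finite rule* has finitely many states, one of which is initial. Each state prescribes a mixed action. After playing, the player draws his next state from a distribution that depends on his state, his own action and his own payoff. Different players randomize independently. The *behavior* $x_t$ is the profile of mixed actions prescribed in period $t$.

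The *size* of a rule is the least integer $K$ such that:

- the rule has at most $K$ states;
- every nonzero probability in its mixed actions, and in its transitions after the payoffs 0 and 1, is at least $2^{-K}$.

We say that the rule uses $\log_2K$ bits. The second condition is mild, since it permits $K$ coin tosses for each random choice. Every finite rule has a finite size.

The following rule, *graduated regret testing*, will give the upper bound. It keeps Foster and Young's hats and days. As in Simon (1955), a dissatisfied player may either search or become less demanding. Its parameters are integers $n,h,s$ and a number $\Delta>0$.

**Step 1.** The player holds a *hat* with $h$ slips, each naming an action, and every action appears at least once. Let $x_i(a)$ be the proportion of slips naming $a$. He also has a *level* $\ell\in\{0,1,\dots,n+1\}$.

**Step 2.** For a *day* of $s$ periods he draws his actions from the hat with replacement. He rounds each payoff down to a multiple of $1/h$ and keeps a total for each action.

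**Step 3.** At night he divides the total for $a$ by $s\,x_i(a)$ to get $\hat u(a)$, and computes $\hat R=\max_a\hat u(a)-\sum_a x_i(a)\hat u(a)$. He is *dissatisfied* if $\ell=0$ or $\hat R>2\ell\Delta$.

**Step 4.** If he is not dissatisfied, he keeps his hat and level. If he is dissatisfied, he tosses a fair coin. On heads, provided $\ell\le n$, he keeps his hat and moves up one level. Otherwise he picks a hat uniformly at random and goes to level 0.

All players begin their first day in period 0, with arbitrary hats and levels.

## 3 The main result

**Theorem 1** *There is an absolute constant $\epsilon_0>0$ such that the following holds for all large $n$. Let $n$ players with two actions each use any finite rules of size at most $n^{1/40}$.*

*(a) There is a win–lose game without chance moves in which*
$$\liminf_{t\to\infty}P(\rho(x_t)\le\epsilon_0)\le 1/n .$$

*(b) There is a win–lose game with chance moves in which*
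$$\lim_{t\to\infty}\frac1t\sum_{u<t}P(\rho(x_u)\le\epsilon_0)\le 1/n. \tag{1}$$
*For a suitable choice of initial states, (1) also holds in some win–lose game without chance moves.*

**Theorem 2** *Given $n$, $m\ge2$ and $\epsilon\in(0,1)$, the parameters of graduated regret testing can be chosen so that it uses $O(m\log(nm/\epsilon))$ bits and has the following property. In every game with at most $n$ players and at most $m$ actions each, with or without chance moves, $x_t$ is an $\epsilon$-equilibrium with probability at least $1-\epsilon$ for all large $t$.*

**Corollary 1** *Fix $\epsilon\in(0,\epsilon_0]$. To obtain an $\epsilon$-equilibrium with probability at least $1-\epsilon$ at all large times, in every $n$-person two-action game, $\Theta(\log n)$ bits per player are necessary and sufficient. The same is true if we ask only for mean regret at most $\epsilon$. In particular, no finite rule succeeds for all $n$.*

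**Remark 1**

The rules in Theorem 1 may differ between players and may be designed for the given $n$. They may keep synchronized clocks, signal through their actions, and make irreversible commitments. The theorem covers regret testing with fixed parameters and any payoff-based procedure run on a fixed finite machine. Exact ties are not essential either. If the rules treat payoffs very near 0 or 1 as 0 or 1, then all nearby games produce the same play and nearly the same regrets.

**Remark 2**

The obstacle is specific to learning Nash equilibrium from payoffs alone. For correlated equilibrium, a player can round his payoffs, run a bandit procedure with small internal regret (Blum and Mansour, 2007), and restart it at fixed intervals. The expected long-run distribution of play is then an approximate correlated equilibrium, and the size of the rule does not depend on $n$. Section 5 shows that the obstacle also disappears when actions are observed.

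**Remark 3**

We have not optimized the exponent $1/40$, and we do not determine the constant in $\Theta(\log n)$. Two variants are left open. One is whether the number of states must grow when probabilities may be arbitrarily small functions of $n$. The other is whether (1) holds with neither chance moves nor a choice of initial states. Part (a), which contradicts Foster and Young's criterion, needs neither.

### 3.1 Proof sketch

Take a group of *customers* who face a game that needs exponentially many payoff queries to solve. Given enough time, they may solve it. We therefore subject them to *blackouts*, long intervals in which their payoffs are pure noise. A blackout erases everything except a player's recurrent class and his phase within it. These were settled early in the play, before the solution could have been found.

The difficulty is that the game cannot change over time. Independent chance moves would produce a sufficiently long blackout far too rarely. We need a device that is easy to knock out and slow to recover, and we get one from the players themselves.

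A much smaller group of *engineers* faces a second hard game, and the power is on when their actions solve it. Because the engineers are few, a short run of luck occasionally returns all of them to the states they had early in the play. They must then solve their game again. This takes long enough to erase the customers' memories. It also happens often enough that the customers have no time to recover. So either the engineers have substantial regret, or the power is on and the customers do.

Finally, we replace chance by pairs who play matching pennies. If these pairs are near equilibrium, they supply the noise. If they are not, the theorem already holds.

### 3.2 Searching versus forgetting

A *query* to a game reveals the payoffs at one pure profile. We use the following result.

**Query bound** (Rubinstein, 2016, Corollary 1.9). *There are constants $\epsilon_1,c_1>0$ such that the following holds for all large $r$. Suppose that in every $r$-person two-action game with payoffs in $[0,1]$, a randomized algorithm finds, with probability at least $2/3$, a mixed profile at which at least $(1-\epsilon_1)r$ players have regret at most $\epsilon_1$. Then it makes at least $2^{c_1r}$ queries in the worst case.*

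Put $\gamma=\epsilon_1^2/4$ and $c=c_1/2$, and fix an integer $b\geq1$ with $2^{-b}\le\gamma$. Call a two-action game *coarse* if its payoffs are multiples of $2^{-b}$.

**Lemma 1** *For every large $r$ there is a distribution $\mathcal D_r$ on coarse $r$-person games with the following property. If an algorithm makes at most $2^{cr}$ queries to $g\sim\mathcal D_r$ and lists at most $2^{cr}$ mixed profiles, then with probability at least $1/4$ every listed profile has $\rho_g>\gamma$.*

**Proof:** Suppose not. There are finitely many coarse games. By the minimax theorem, some randomized algorithm within these limits lists a profile with $\rho_g\le\gamma$, with probability at least $3/4$, for every coarse $g$.

Given an arbitrary game, round its payoffs down to get a coarse game $g$, and run this algorithm. Rounding changes regrets by at most $\gamma$. By Hoeffding's inequality, $O(r^2)$ sampling queries per listed profile estimate all their mean regrets in $g$ to within $\gamma$, with probability at least $0.99$. Output the profile with the lowest estimate.

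With probability above $2/3$, its mean regret in the original game is at most $4\gamma=\epsilon_1^2$. In that case at most $\epsilon_1r$ players have regret above $\epsilon_1$. Only $O(r^22^{cr})$ queries were used, contradicting the query bound. $\square$

For the rest of Section 3, $n$ is large and

$$K=\lfloor n^{1/40}\rfloor,\qquad p=2^{-4K},\qquad D=K^6,\qquad T=(K^2)!\,2^{5K^7},\qquad \delta=(1-p^D)^{\lfloor T/D\rfloor}.$$

Thus $T\le2^{6K^7}$ and $\delta\le\exp(-2^{K^7})$. Distances between distributions are in total variation. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in the rules and in time.

**Lemma 2** *Consider a Markov chain with at most $K^2$ states whose nonzero transition probabilities are at least $p$.*

1. *From every state there is a path of length $D$ to a recurrent state.*
2. *Let $z$ be recurrent, and let a path of length $j$ lead from $z$ to $z'$. If $T$ divides $j+D$, there is a path of length $D$ from $z'$ to $z$.*
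3. *If instead $T$ divides $j$, the $T$-step distributions from $z$ and $z'$ are within $\delta$.*
4. *From any initial distribution, and for all $t\ge2T$ and $j\ge0$, the distributions at times $t$ and $t+jT$ are within $2\delta$.*

**Proof:** A shortest path to a recurrent class has fewer than $K^2$ steps and can be prolonged inside the class. This gives part 1.

A recurrent class has a period $d\le K^2$, which divides $T$. On each cyclic subclass the $d$-step matrix is primitive. A primitive $k\times k$ matrix has strictly positive powers from the exponent $(k-1)^2+1$ onward (Wielandt, 1950), and $\lfloor D/d\rfloor\ge K^4$. Hence, from a recurrent state, every state in the subclass lying $D$ steps ahead can be reached in exactly $D$ steps. This gives part 2.

It also shows that two copies of the chain in the same subclass can be coupled to meet with probability at least $p^D$ in each $D$ steps. This gives part 3.

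By part 1, the state at time $T$ is recurrent with probability at least $1-\delta$. Conditional on such a state, part 3 puts the distributions at times $2T$ and $2T+jT$ within $\delta$. Further steps cannot increase the distance, so part 4 follows. $\square$

A rule of size at most $K$ that is fed independent fair-coin payoffs becomes a Markov chain to which Lemma 2 applies. We speak of the *arcs*, and the *recurrent* and *transient* states, of the rule with reference to this chain. In every win–lose game, a player moves only along the arcs of his rule.

### 3.3 Choosing the game

Put
$$r=K^8,\qquad C=K^{34},\qquad W=2T\cdot2^{K^{33}},$$
and let $N$ be the power of two in $[K^{17},2K^{17})$.

A *town* has $2C$ residents: $C$ engineers and $C$ customers. The engineers form $\lfloor C/(rN)\rfloor$ *crews*, each consisting of $r$ *teams* of $N$ members. The crews contain at least $C/2$ engineers in all.

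Before play begins, a lottery independently draws $g\sim\mathcal D_r$, $G\sim\mathcal D_C$ and a uniformly chosen *live* crew $J$. These stay fixed forever. In each period every resident gets a *score* $w$, as follows.

- Chance picks a uniform representative from each team, independently. If a member of team $j$ plays $a$, his score is $g_j(a,a_{-j})$, where $a_{-j}$ lists the actions of the representatives of the other teams in his crew. Engineers outside the crews score $1/2$.
- Let $\bar a\in[0,1]^r$ list the frequencies of action 1 in the teams of the live crew, viewed as a mixed profile of $g$. The power is *on* if $\rho_g(\bar a)\le\gamma$.
- If the power is on, the customers' scores are their payoffs in $G$. Otherwise they all score $1/2$.

Given the scores, residents independently receive payoff 1 with probability $1/4+w/2$, and payoff 0 otherwise.

These chance moves can be implemented with $b+3$ fair bits per resident per period. Separate bits are used for each payoff and each representative. Whatever the score, each payoff value has probability at least $1/4$, and $2^{-2K}/4\ge p$. Hence:

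> (2) When the bits are fair, any $k$ residents simultaneously follow any prescribed arcs out of their current states with conditional probability at least $p^k$.

Let $Z_t$ be the mean regret of the town's residents at their period-$t$ states, computed for fair bits. Let $E$ be the event that some resident's state in period $3T$ is transient. For $t\ge3T+W$, let $t_0$ be the largest multiple of $T$ not exceeding $t-W$. Thus $t_0\ge3T$.

**Lemma 3** *Let $t\ge3T+W$. Suppose that the chance bits before period $t_0$ are fixed arbitrarily, and that those from $t_0$ onward are fair. Then, averaging over the lottery and the play,*
$$\mathbb E[Z_t+1_E]\ge\gamma/400 .$$

**Proof:** Let $y_t$ be the customers' behavior. A *blackout* is a run of $T$ periods within $[t_0,t)$ that begins at a multiple of $T$ and has the power off throughout.

*Blackouts occur.* Fix $J$, and let $z^*$ be the live crew's profile of states in period $3T$. Let $\phi=\phi(g,z^*)$ be the probability that this crew, started from $z^*$ with fair bits, leaves the power off for $T$ periods.

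An algorithm with query access to $g$ can simulate the crew for $3T$ periods with the fixed bits, continue for $T$ periods with fair bits, and list the last $T$ values of $\bar a$. This takes at most $4TrN\le2^{cr}$ queries. Lemma 1 gives $\mathbb E\phi\ge1/4$, and therefore $P(\phi\ge1/8)\ge1/8$.

Condition on $g$ and $z^*$. Suppose that $\phi\ge1/8$ and that every state in $z^*$ is recurrent. Divide $[t_0,t_0+W)$ into $2^{K^{33}}$ blocks of length $2T$. The midpoint of each block is a multiple of $T$. By part 2 of Lemma 2, $D$ periods before the midpoint each crew member has a path of length $D$ back to his state in $z^*$.

By (2), whatever happened earlier, the crew is at $z^*$ at the midpoint with probability at least $p^{DrN}\ge2^{-8K^{32}}$. A blackout then follows with probability $\phi$. The probability that no block contains a blackout is thus at most
$$\bigl(1-2^{-8K^{32}-3}\bigr)^{2^{K^{33}}}=o(1).$$
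We conclude that

$$P(\text{a blackout occurs, or some engineer is transient in period }3T)\ge\tfrac18-o(1). \tag{3}$$

*After a blackout the customers are lost.* Condition on $g$, $J$ and the engineers' entire history through period $t$. This fixes the periods in which the power is on. The conditioning is independent of $G$, of the customers' fair bits and of their private randomizations, because the customers have no effect on the engineers. Suppose that a blackout begins in period $v$.

Consider the following algorithm with query access to $G$. It simulates the customers for the first $3T$ periods, using the fixed bits and the given power schedule. It then jumps to period $v$ without changing their states. It continues to period $t$ with fair bits and lists the resulting behavior $y'$. It makes at most $4T+W\le2^{cC}$ queries, so Lemma 1 gives $P(\rho_G(y')>\gamma)\ge1/4$.

The pair consisting of $G$ and the customers' states in period $3T$ has the same distribution in the simulation as in the true play. Fix such a pair in which all the states are recurrent. Each customer's true state in period $v$ is reached from his state in period $3T$ by a path whose length is a multiple of $T$.

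During the blackout the customers receive independent fair-coin payoffs. By part 3 of Lemma 2, the true and simulated distributions of their joint state in period $v+T$ are within $C\delta$. Afterwards both follow the same law of motion. So, under our conditioning on the engineers, the probability that $\rho_G(y_t)>\gamma$ or $E$ occurs is at least $1/4-C\delta$. Together with (3), this gives

$$P(\rho_G(y_t)>\gamma)+P(E)\ge\tfrac1{32}-o(1). \tag{4}$$

*Somebody has regret.* For crew $k$, let $\bar x^k\in[0,1]^r$ list the average mixed actions of its teams in period $t$. A member of team $j$ who plays $a$ has expected score $g_j(a,\bar x^k_{-j})$. The mean regret in this crew is therefore $\frac12\rho_g(\bar x^k)$.

Let $\sigma$ be the probability that the power is on in period $t$, given the lottery and the current states. The customers' mean regret is $\frac12\sigma\rho_G(y_t)$. Since $J$ is uniform and independent of $g$ and the engineers' play,

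$$\mathbb EZ_t\ge\tfrac18\,\mathbb E\rho_g(\bar x^J)+\tfrac14\,\mathbb E[\sigma\rho_G(y_t)].$$

The function $\rho_g$ is 2-Lipschitz in the $\ell_1$ norm. Given the states, each coordinate of $\bar a$ has expected distance at most $1/(2\sqrt N)$ from the corresponding coordinate of $\bar x^J$. By Markov's inequality,
$$\gamma(1-\sigma)\le\rho_g(\bar x^J)+r/\sqrt N,$$
and $r/\sqrt N\le K^{-1/2}$. Hence

$$\mathbb EZ_t\ge\frac\gamma8\,\mathbb E\bigl[1-\sigma+\sigma1_{\{\rho_G(y_t)>\gamma\}}\bigr]-o(1)\ge\frac\gamma8P(\rho_G(y_t)>\gamma)-o(1).$$

With (4), this yields $\mathbb E[Z_t+1_E]\ge\gamma/256-o(1)$. $\square$

We now form many towns. Put
$$M=\lfloor n/4\rfloor,\qquad B=\lfloor M/8\rfloor,\qquad Q=\Bigl\lfloor\frac{B}{2C(b+3)}\Bigr\rfloor,\qquad \alpha=\frac1{40(b+3)}.$$
Set aside $2M$ players, and form $Q$ towns from the others, with independent lotteries. The towns contain at least $\alpha n$ players, so $Q\ge\alpha K^6/2$. In period $u$ they draw their chance bits from disjoint parts of a string $\xi_u\in\{0,1\}^B$. Let $\bar Z_t$ be the average of $Z_t$ over the towns, and put $\eta=e^{-n/1000}$.

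**Lemma 4** *Suppose that the sequence $(\xi_u)$ is independent of the lotteries and of the residents' private randomizations. Suppose also that for every $u\ge2T$, the conditional distribution of $\xi_u$ given $\xi_0,\dots,\xi_{u-1}$ has expected distance at most $\eta$ from uniform. Then for all $t\ge3T+W$,*
$$P(\bar Z_t\le\gamma/800)=o(1/n).$$

**Proof:** Consider a finite initial segment of $(\xi_u)$ whose last $k$ strings have indices at least $2T$. Replacing these by fair strings, one at a time from the end, changes the joint distribution by at most $k\eta$.

If the strings in $[2T,3T)$ were fair, then (2) and part 1 of Lemma 2 would leave each resident transient in period $3T$ with probability at most $\delta$. So the true probability that $E$ occurs in some town is at most $n\delta+T\eta$.

Next replace the strings in $[t_0,t)$ by fair ones, at a cost of at most $(W+T)\eta$. Conditional on the earlier strings, the towns are then independent, and Lemma 3 applies to each. By Hoeffding's inequality, the average of $Z_t+1_E$ over towns is at most $\gamma/800$ with probability at most $\exp(-Q(\gamma/800)^2/2)$.

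Since $W\le2^{2K^{33}}$ and $K^{40}\le n<(K+1)^{40}$, all these error terms are $o(1/n)$. $\square$

**Proof of Theorem 1.** Put $\epsilon_0=\alpha\gamma/1000$. Any player who is given no role always receives 0.

With true chance moves, Lemma 4 applies directly, and $\rho(x_t)\ge\alpha\bar Z_t$. So $P(\rho(x_t)\le\epsilon_0)\le1/n$ for all large $t$, on average over the lotteries. The lotteries have finitely many outcomes. For each outcome the play is a finite Markov chain, so the limit in (1) exists. Some outcome therefore satisfies (1). This proves the first claim of (b).

To dispense with chance, let the $2M$ reserved players play matching pennies in $M$ separate pairs, with payoffs 0 and 1. The pairs evolve independently, and each is a Markov chain covered by Lemma 2.

If the members of a pair choose action 1 with probabilities $x$ and $x'$, their regrets sum to $(|2x-1|+|2x'-1|)/2$. Let $\beta_j(t)=|2x-1|$ for the first member of pair $j$, and put $Y_t=\sum_j\beta_j(t)$. Then $\rho(x_t)\ge Y_t/(2n)$.

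**Case 1.** $\mathbb EY_t\ge M/20$ for infinitely many $t$.

At these times, Hoeffding's inequality gives $Y_t>M/40$ with probability at least $1-e^{-M/800}$. In that event $\rho(x_t)\ge1/400>\epsilon_0$. So (a) holds in the game consisting of the pairs alone.

**Case 2.** $\mathbb EY_t<M/20$ for all large $t$.

By part 4 of Lemma 2, $\mathbb EY_t\le M/20+2\delta M\le M/16$ for *every* $t\ge2T$. Hence

$$P(Y_t>M/8)\le e^{-M/128}\qquad(t\ge2T). \tag{5}$$

We remove the remaining bias with a linear code, a standard device (see Lacharme, 2008). Choose a binary $B\times M$ matrix in which every nonempty sum of rows, modulo 2, has at least $M/4$ ones. Such a matrix exists, because a uniformly random one fails with probability at most $2^Be^{-M/8}<1$. Let $\xi_t$ be this matrix times the vector of the first members' actions, modulo 2.

Condition on the pairs' history and current states, and suppose that $Y_t\le M/8$. Any nonempty parity of the bits of $\xi_t$ is the parity of the actions in some set $S$ with $|S|\ge M/4$. Written as a $\pm1$ variable, its expectation has absolute value
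$$\prod_{j\in S}\beta_j(t)\le(Y_t/|S|)^{|S|}\le2^{-M/4}.$$
By Parseval's identity and the Cauchy–Schwarz inequality, $\xi_t$ is within $2^{B/2}2^{-M/4}\le2^{-M/8}$ of uniform.

Use these strings as the towns' chance bits. Each outcome of the lotteries now defines a win–lose game without chance moves. The towns have no effect on the pairs, and $e^{-M/128}+2^{-M/8}\le\eta$, so Lemma 4 applies.

Given the states, $\xi_t$ is independent of the residents' current actions. When $Y_t\le M/8$, each resident's actual regret is therefore within $2\cdot2^{-M/8}$ of his regret for fair bits. By (5) and Lemma 4, for all large $t$ we have
$$\rho(x_t)\ge\alpha(\gamma/800-o(1))>\epsilon_0$$
with probability $1-o(1/n)$. As before, some outcome of the lotteries satisfies (1), and (1) implies (a).

For the last claim of (b), start the pairs independently, each from a stationary distribution of its chain. Then $\mathbb EY_t$ is constant, so in Case 1 the estimate holds at every $t$. Case 2 is unchanged. Averaging over the initial states as well as the lotteries gives a game and initial states that satisfy (1). $\square$

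## 4 Learning with logarithmic memory

The proof of Theorem 2 enlarges the set of searching players until they can settle on an equilibrium among themselves. This idea appears in Foster and Young's two-step path and, for exact best replies, in Yongacoglu, Arslan, Pavel and Yüksel (2024). Level 0 resembles the discontent mood of Young (2009).

Keeping the rule small raises a further problem. A player whose regret is close to his tolerance may reject too seldom to join a search, yet too often to leave an equilibrium alone. The levels solve this, since one step up makes such a player secure.

**Proof of Theorem 2.** Put
$$\Delta=\frac{\epsilon}{2n+4},\qquad h=\Bigl\lceil\frac{2nm}\Delta\Bigr\rceil,\qquad H=h^m,\qquad L=(n+1)(2n+1),$$
$$q=\bigl(2(2H)^n\bigr)^{-L},\qquad \kappa=\frac{\epsilon q}{8(L+1)},\qquad s=\Bigl\lceil\frac{2h^2}{\Delta^2}\ln\frac{2nm}{\kappa}\Bigr\rceil .$$
Then $s$ is bounded by a polynomial in $n$, $m$ and $1/\epsilon$. A player has at most $H$ hats. He stores a hat, a level, the time of day and at most $m$ totals, so he has at most $H(n+2)s(sh+1)^m$ states. His nonzero probabilities are at least $1/(2H)$. This gives the stated number of bits.

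Below, $R_i$ denotes regret in the game with rounded payoffs. It is within $1/h\le\Delta$ of the true regret.

*The tests.* Call a day *accurate* if $|\hat R_i-R_i|<\Delta$ for all $i$. Each $\hat u(a)$ is an unbiased average of $s$ independent terms in $[0,h]$. By Hoeffding's inequality, a day is inaccurate with probability at most $2nm\exp(-s\Delta^2/(2h^2))\le\kappa$.

Call a player *secure* if $\ell_i\ge1$ and $R_i\le(2\ell_i-1)\Delta$. On an accurate day no secure player is dissatisfied, and every player who is not dissatisfied has

$$\ell_i\ge1\quad\text{and}\quad R_i<(2\ell_i+1)\Delta. \tag{6}$$

The hats and levels at the start of each day form a finite Markov chain. Call a day *eventful* if somebody is dissatisfied. Other days leave the state unchanged. Let $e(z)$ be the probability of an eventful day in state $z$, and call $z$ *quiet* if $e(z)\le2\kappa$.

If the hats in $z$ are not an $\epsilon$-equilibrium, then some $R_i>(2n+3)\Delta$. By (6), such a state has $e(z)\ge1-\kappa\ge1/2$.

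*Resetting a set of players.* For any set $F$ and any hats of the other players, there are hats for $F$ under which $R_i\le\Delta$ for all $i\in F$. To see this, take a Nash equilibrium $x^*$ of the game induced on $F$, and give each action at least $1+\lfloor(h-m)x_i^*(a)\rfloor$ slips. Each strategy moves by at most $m/h$ in total variation, so each regret moves by at most $2nm/h\le\Delta$. To *reset* $F$ is to give its members such hats and level 0.

*A script.* We prescribe the reactions of the dissatisfied players on successive eventful days, assuming that these days are accurate. On the first one, reset all the dissatisfied players. This begins a *search*.

During a search, let $A$ be the set of players at level 0. The next day's dissatisfied set $F$ contains $A$. If $F\ne A$, reset $F$. If $F=A$, move its members to level 1. This ends the search and begins a *rest*. At that moment the members of $A$ are secure, and everyone satisfies (6). A search takes at most $n+1$ eventful days, including its first.

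On an eventful day of a rest, if no dissatisfied player is at level $n+1$, move all the dissatisfied players up one level. By (6), they are secure for the remainder of the rest, so there are at most $n$ such days. If some dissatisfied player is at level $n+1$, say that he *breaks* the rest. In that case reset all the dissatisfied players, which begins a new search.

A player who breaks rest $j$ begins rest $j+1$ at level 1. Each rest raises his level by at most one. Each search leaves it unchanged or returns it to 1. So he begins any later rest $j'$ at a level no higher than $j'-j$.

To break a rest he must begin it at level $n+1$, because a step up during the rest would make him secure. Hence nobody breaks two of the first $n+1$ rests, and these rests cannot all be broken. The script can therefore run for at most $L$ eventful days.

In a state that is not quiet, an eventful day is accurate with conditional probability at least $1/2$. The reactions then follow the script with probability at least $(2H)^{-n}$. The script can always be continued from such a state, and yet it cannot exceed $L$ days. So, from any state, a quiet state is reached after at most $L$ eventful days with probability at least $q$.

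*The long run.* Let $\pi$ be the stationary distribution of a recurrent class. If $e(z)=0$ for some $z$ in the class, then the class is $\{z\}$ and its hats are an $\epsilon$-equilibrium.

Otherwise put $\nu=\sum_z\pi(z)e(z)$. The distribution $\mu(z)=\pi(z)e(z)/\nu$ is stationary for the chain observed on eventful days. That chain visits a quiet state at one of the steps $0,\dots,L$ with probability at least $q$. Therefore
$$\frac q{L+1}\le\mu(\text{quiet})\le\frac{2\kappa}\nu .$$
It follows that
$$\pi(\text{not an }\epsilon\text{-equilibrium})\le2\nu\le\frac{4\kappa(L+1)}q=\frac\epsilon2 .$$

Finally, every recurrent class is aperiodic. From any state in it, take any possible day, and let the dissatisfied players go to level 0 and pick their old hats again. Repeating the same day and the same reactions leaves the new state unchanged. The distribution of the state thus converges to a mixture of the distributions $\pi$, which proves the theorem. $\square$

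## 5 Learning when actions are observed

Theorem 1 measures a cost of being *radically* uncoupled. To show this, we let a rule's transitions depend on the whole action profile as well as on the player's own payoff. Size is defined as before, and nobody needs to know a payoff function. The players can now hold one long test jointly, with each keeping at most one bit of the tally.

**Theorem 3** *For every $\epsilon\in(0,1)$ there is a number $K(\epsilon)$ with the following property. For every $n$, the players can be given rules of size at most $K(\epsilon)$ that observe actions, such that in every $n$-person two-action game, with or without chance moves, $P(\rho(x_t)\le\epsilon)\ge1-\epsilon$ for all large $t$.*

**Proof:** Theorem 2 handles any bounded range of $n$, so let $n$ be large. Put $\theta=\epsilon/10$ and $h=\lceil4/\theta^2\rceil$. A hat now plays action 1 with probability $(1-\theta)j/h+\theta/2$, for some $j\in\{0,\dots,h\}$.

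Some profile of hats has $\rho\le2\theta$, by the sampling argument of Babichenko, Barman and Peretz (2017). Consider the perturbed game in which each choice is replaced by a uniform action with probability $\theta$. Take an equilibrium of it, and replace each strategy by the empirical distribution of $h$ independent draws.

An expected payoff at the empirical profile is an average of means of $h$ independent terms, taken over all ways of arranging the draws into $h$ profiles. Its expected deviation from the equilibrium value is therefore at most $1/(2\sqrt h)$. The same holds for the payoff to each pure action. So each expected regret in the perturbed game is at most $3/(2\sqrt h)\le\theta$. The corresponding hats have regrets at most $\theta$ larger in the original game, which proves the claim.

A day consists of $s$ periods of play from the hats, followed by one *meeting* period. Each player estimates his regret as in Steps 2 and 3, truncating the estimate to $[0,1]$. Choose $s\ge1/\theta$, depending only on $\epsilon$, so that the expected error is at most $\theta$.

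At the meeting the players use their actions as follows.

- One player tosses a fair coin, which decides whether the day has an extra, unrecorded period of play.
- Each of $O(\log n)$ *clerks* displays one stored bit of a register.
- Everyone else *complains*, by playing 1, with probability equal to his estimated regret.

For large $n$, the expected number of complaints divided by $n$ is within $2\theta$ of the mean regret of the hats.

A *round* lasts $U$ days, where $U=O(n)$ is chosen so that $2(h+1)^ne^{-2\theta^2U}\le\theta$. The register records the number of days and the number of complaints so far in the round. Each clerk computes his new bit from the observed profile. At the end of a round, if there have been more than $5\theta nU$ complaints, everybody picks a new hat uniformly at random. The register is then cleared. The sizes of these rules depend only on $\epsilon$.

Let $f(x)$ be the probability that a round played with hats $x$ ends in a redraw. By Hoeffding's inequality, $f(x)\le e^{-2\theta^2U}$ if $\rho(x)\le2\theta$, and $f(x)\ge1/2$ if $\rho(x)>\epsilon$.

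If $f$ vanishes somewhere, the hats are eventually absorbed at such a profile, and it has $\rho\le\epsilon$. Otherwise their limiting distribution is proportional to $1/f$. It then gives the profiles with $\rho>\epsilon$ a total probability of at most $2(h+1)^ne^{-2\theta^2U}\le\theta$.

The lengths of the days are independent of the sequence of hats, so the same limiting bound applies in calendar time. By the renewal theorem, the probability that period $t$ is a meeting tends to $1/(s+3/2)\le\theta$. Hence $\limsup_tP(\rho(x_t)>\epsilon)\le2\theta<\epsilon$. $\square$
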